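# On the role of outcome blindness in the design phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design phase of an observational study selects a subsample, and standard theory forbids it to consult the outcomes. We ask which outcome-dependent design phases leave ordinary regression inference for the selected estimand intact. For Gaussian errors, any finite menu of subsamples, and any convex family of error covariances, we find them all. The standardized error is standard normal if and only if the selection probabilities decompose into pairwise transfers, each depending only on linear statistics uncorrelated with the difference between the two $t$-statistics. If the errors are independent with unrestricted variances, median-unbiasedness alone forces the probability of selecting a subsample to be free of the outcomes it retains. A large-sample analogue holds for a fixed number of well-separated subsamples, independent errors with bounded third moments, and an unrestricted regression function. For Gaussian errors with known covariance, in contrast, blindness can be improved upon. With three subsamples, but not with two, an outcome-dependent choice makes both one-sided confidence bounds at a given level strictly conservative at every mean.

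> "For objective causal inference, design trumps analysis."
> —Donald Rubin (title of Rubin, 2008)

## 1 Introduction

In the design phase, a researcher discards units until the treated and untreated groups look alike. Only then does she run her regression. Rubin (2007, 2008) and Imbens and Rubin (2015) require that the first step be taken without the outcomes.

Choi (2025) gives this practice a formal basis. The subsample fixes an estimand, its covariate imbalance bounds the distance from that estimand to a causal effect, and least squares is asymptotically normal around the estimand. The last conclusion rests on Assumption 3 of that paper, which makes the subsample a function of the controls and treatment alone.

This assumption is restrictive. The outcomes show which covariates are worth balancing, and whether the linear model fits badly enough to justify discarding data. Indeed, the imbalance statistics in Choi's application are computed along an index fitted to the outcomes. In this paper, we determine how much blindness is necessary.

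Suppose that the researcher chooses among $K$ subsamples. Subsample $j$ yields an estimate $\hat\beta_j$ of an estimand $\beta_j$, with standard deviation $se_j$. She selects $J$ by an arbitrary, possibly randomized, function of the outcomes, and makes no correction for having done so. Her inference then depends on the law of
$$T\equiv(\hat\beta_J-\beta_J)/se_J .$$

In Section 3, we take the errors to be Gaussian, with covariance in an arbitrary convex family. We show that $T$ is always standard normal if and only if the selection probabilities are built from transfers between pairs of subsamples. The transfer between $j$ and $l$ may use any linear statistics that are uncorrelated, throughout the family, with the difference between the two $t$-statistics. It may use nothing else. The menu can be any finite collection of subsamples, and the selection rule need only be measurable.

Section 4 shows how little freedom survives heteroskedasticity. For independent Gaussian errors with unrestricted means and variances, the estimate is median-unbiased if and only if the probability of selecting each subsample depends only on the outcomes *which that subsample discards*. If the errors may also be arbitrarily correlated, complete blindness is necessary. We then drop normality. For fixed $K$, well-separated subsamples, and independent errors with bounded third moments, validity holds uniformly in large samples if and only if the influence of the retained outcomes on selection vanishes uniformly.

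Section 5 returns to Gaussian errors, now with known covariance, and finds an effect of Stein's type. Given any three subsamples, there is an outcome-dependent rule under which, at every mean, $T$ is centered, has variance below one, and has both tails lighter than the normal beyond a prescribed cutoff. With two subsamples, neither tail can be reduced without violating one of the two bounds somewhere. Section 6 applies the results to designs based on a fitted index.

### 1.1 Related literature

Our estimand is the conditional one of Abadie, Imbens, and Zheng (2014) and Choi (2025). Selection generally invalidates conventional inference (Leeb and Pötscher, 2005). One response is to change the interval (Berk et al., 2013; Fithian, Sun, and Taylor, 2014; Andrews, Kitagawa, and McCloskey, 2024), and another is to bound the loss of coverage (Banerjee, 2026). Neufeld, Perry, and Witten (2026) review the conditional methods. We hold the interval fixed and solve for the selection rules under which it is right.

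Several sufficient conditions are known. Sample splitting and pilot designs select on observations that are then set aside (Cox, 1975; Aikens, Greaves, and Baiocchi, 2020; Stensrud, 2026). Milliken and Graybill (1970) exploit the independence of Gaussian fitted values and residuals. Benjamini, Hechtlinger, and Stark (2019) show that the usual two-sided interval keeps its coverage for the larger of two estimates. De Chaisemartin and D'Haultfœuille (2024) show that certain pretests leave inference conservative when the tested specification is correct. We are not aware of an earlier necessary and sufficient condition for unconditional validity over arbitrary selection rules.

Stein (1956) and Hwang and Casella (1982) improve on the usual estimator and confidence set for a fixed multivariate target. In Section 5, each estimator is unchanged, and the gain comes from choosing the scalar target. In the symmetric case our rule reduces to the laboratory practice of keeping the closest two of three measurements, which Lieblein (1952) analyzed under a common mean.

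Three proof devices have precedents. The elimination argument for Proposition 1 resembles the differencing proof of the Darmois–Skitovich theorem (Kagan, Linnik, and Rao, 1973). Lemma 2 is a version of the periodic decomposition theorem of Laczkovich and Révész (1990). The use of random restrictions for Proposition 3 comes from the analysis of Boolean functions and noise sensitivity (see Benjamini, Kalai, and Schramm, 1999).

## 2 Framework

We condition throughout on the controls $X_i$ and treatment indicators $D_i$ of $n$ units. The outcomes are
$$Y=\mu+U\in\mathbb R^n,\qquad \mu_i=f(X_i,D_i),\qquad \mathbf E[U]=0 .$$
The function $f$ is unrestricted and the pairs $(X_i,D_i)$ are distinct, so $\mu$ ranges over $\mathbb R^n$.

Let $Z_i\equiv(1,D_i,s(X_i)')'$ be the regressors, and let $\mathcal S_1,\dots,\mathcal S_K$ be the candidate subsamples. The coefficient on $D_i$ in the regression within $\mathcal S_j$ has the form $\hat\beta_j=w_j'Y$. The weight vector $w_j$ does not depend on $Y$ and vanishes outside $\mathcal S_j$. The estimand is $\beta_j\equiv w_j'\mu$.

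**Assumption 1.** *The subsamples are distinct. Within each, the regressors have full rank and every unit has nonzero weight.*

We maintain this assumption. Propositions 1–3 use only that the $w_j$ are nonzero vectors, so they also cover a choice among specifications or other linear estimators.

For an error covariance $\Sigma$, define
$$se_j\equiv(w_j'\Sigma w_j)^{1/2},\qquad T_j\equiv\frac{\hat\beta_j-\beta_j}{se_j},\qquad v_j\equiv\mathbf{Cov}[Y,T_j]=\frac{\Sigma w_j}{se_j}.$$
A *rule* is a Borel map $\pi=(\pi_1,\dots,\pi_K)$ from $\mathbb R^n$ to the probability simplex. The researcher selects $J=j$ with probability $\pi_j(Y)$, and $T\equiv T_J$. The rule is *blind* if $\pi$ is constant almost everywhere.

**Assumption 2.** *$U\sim\mathcal N(0,\Sigma)$, where $\Sigma$ belongs to a nonempty convex set $\mathcal V$ of positive definite matrices.*

The set $\mathcal V$ describes what is known about the errors in advance. A rule may depend on $\mathcal V$, and may try to learn $\Sigma$ from $Y$.

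Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi\equiv1-\Phi$. A rule is *exact* if $T\sim\mathcal N(0,1)$ for all $\mu\in\mathbb R^n$ and $\Sigma\in\mathcal V$. It is *valid at $z$*, where $z\ge0$, if
$$\mathbf{Pr}[T>z]\le\bar\Phi(z)\quad\text{and}\quad\mathbf{Pr}[T<-z]\le\bar\Phi(z)\qquad\text{for all }\mu\in\mathbb R^n,\ \Sigma\in\mathcal V. \tag{1}$$
Thus validity asks that both one-sided bounds hold, possibly conservatively, at a single level. Validity at $z=0$ is median-unbiasedness of $\hat\beta_J$ for $\beta_J$, and involves no standard error.

Condition (1) is what the causal analysis requires. Let $\tau_j$ be the average effect on the treated in $\mathcal S_j$, and let $c_j$ be its covariate imbalance. Choi (2025) derives bounds $|\beta_j-\tau_j|\le mc_j$, where $m$ bounds the misspecification. If these hold for every $j$, then (1) implies that $\hat\beta_J\pm(z\,se_J+mc_J)$ covers $\tau_J$ with probability at least $1-2\bar\Phi(z)$.

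**Example 1.** There are four treated–untreated pairs, each matched exactly on the controls. Candidate $j$ is pair $j$, and the regressors are $(1,D_i)'$. Then $\hat\beta_j$ is the difference of the two outcomes in pair $j$, and $\beta_j=\tau_j$ for every $f$. Any failure of inference is therefore due to selection. ∎

## 3 Representation of exact rules

Call a linear statistic $a'Y$ *neutral* for the pair $\{j,l\}$ if
$$\mathbf{Cov}[a'Y,\;T_j-T_l]=0\qquad\text{for every }\Sigma\in\mathcal V .$$
A neutral statistic can be strongly correlated with both estimates, provided that the two correlations agree.

**Proposition 1.** *Suppose that Assumption 2 holds. The following are equivalent.*

*(i) The rule is exact.*

*(ii) $T\sim\mathcal N(0,1)$ for all $\Sigma\in\mathcal V$ and all $\mu$ in some nonempty open set.*

*(iii) There are bounded Borel functions $g_{jl}=-g_{lj}$, each depending only on statistics neutral for $\{j,l\}$, such that, almost everywhere,*
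$$\pi_j=\frac1K+\sum_{l\ne j}g_{jl},\qquad j=1,\dots,K. \tag{2}$$

We interpret $g_{jl}$ as a transfer of selection probability from $l$ to $j$. To see why it does no harm, reflect the errors so as to exchange $T_j$ and $T_l$. This preserves their law and every neutral statistic, so the transferred probability carries the same error distribution in either place.

The substance of the proposition is the converse: however elaborate an exact rule is, it is a sum of such transfers. By (ii), restricting $\mu$ to a small neighborhood of the linear model admits no further rules.

The proof passes through the identity
$$\sum_{j}\pi_j(y+tv_j)=1\quad\text{for almost every }y,\text{ for each }t\in\mathbb R\text{ and }\Sigma\in\mathcal V, \tag{3}$$
which is also equivalent to exactness. For a deterministic rule, (3) says that the selection regions continue to tile $\mathbb R^n$ when each moves at its own velocity $v_j$.

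If only two-sided intervals matter, there is one more kind of transfer.

**Corollary 1.** *Suppose that Assumption 2 holds. Then $T^2\sim\chi^2_1$ for all $\mu$ and $\Sigma$ if and only if, almost everywhere,*
$$\pi_j=\frac1K+\sum_{l\neq j}(g_{jl}+\tilde g_{jl}).$$
*Here the $g_{jl}$ are as in Proposition 1. The $\tilde g_{jl}=-\tilde g_{lj}$ are bounded and depend only on linear statistics uncorrelated with $T_j+T_l$ for every $\Sigma\in\mathcal V$.*

**Example 1 (Cont').** Let $\mathcal V=\{\sigma^2I:\sigma>0\}$. The statistics neutral for $\{1,2\}$ are spanned by the four within-pair sums, $\hat\beta_3$, $\hat\beta_4$, and $\hat\beta_1+\hat\beta_2$. Hence the rule

> report pair 1 if $\hat\beta_1+\hat\beta_2>0$, and pair 2 otherwise

is exact, although it inspects the very estimate that it reports. Reporting the larger of $\hat\beta_1$ and $\hat\beta_2$ is not exact, but it does satisfy Corollary 1. ∎

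## 4 Role of outcome blindness

The rules in the preceding example rely on knowing the ratio of two standard errors. This section shows what remains when no such ratio is known.

### 4.1 Finite samples

**Assumption 3.** *$\mathcal V$ is closed under positive scaling, and no ratio $se_j/se_l$ with $j\ne l$ is constant on $\mathcal V$.*

**Proposition 2.** *Suppose that Assumptions 2–3 hold, and fix any $z\ge0$. The following are equivalent.*

*(i) The rule is valid at $z$.*

*(ii) The rule is exact.*

*(iii) $T^2\sim\chi_1^2$ for all $\mu$ and $\Sigma$.*

*(iv) Each $\pi_j$ agrees almost everywhere with a function of linear statistics that are uncorrelated with $\hat\beta_j$ for every $\Sigma\in\mathcal V$.*

*Under these conditions, $T$ is independent of $J$.*

An inequality at one level, averaged over the selection, thus implies exact inference at every level conditional on the selection. Bias upward in one subsample cannot be offset by bias downward in another.

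**Corollary 2.** *Partition the units into clusters. Suppose that Assumption 2 holds, where $\mathcal V$ consists of all positive definite matrices with zero covariance across clusters. A rule is valid at a given $z\geq 0$ if and only if each $\pi_j$ depends, almost everywhere, only on the outcomes in clusters disjoint from $\mathcal S_j$. In particular:*

*(a) with independent errors and unrestricted variances, $\pi_j$ may depend only on the outcomes outside $\mathcal S_j$;*

*(b) with unrestricted covariance, the rule must be blind.*

The sufficiency of this condition does not need normality. If the clusters are independent and the condition holds everywhere, then conditioning on $J=j$ leaves the law of the outcomes in $\mathcal S_j$ unchanged. The corollary says that the Gaussian submodel already excludes every other rule.

**Example 1 (Cont').** Let the eight errors be independent with unrestricted variances. Neither rule of Section 3 is now median-unbiased. Consider instead the following rule, with indices in $\{1,2,3\}$ read cyclically:

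> report pair $j$ if $\hat\beta_{j+1}>0\ge\hat\beta_{j+2}$, and pair 4 if there is no such $j$.

At most one $j$ qualifies, and the rule is exact by Corollary 2 and Proposition 2.

No pilot design, even a sequential and randomized one, reproduces this rule. A pilot discards every unit whose outcome it reads, and picks the first of them blindly. Here each of the four pairs is reported with certainty on some open set of outcomes. The distinction is that between subcube partitions and decision trees (Kothari, Racicot-Desloges, and Santha, 2015). ∎

### 4.2 Large samples

Proposition 2 might seem to be an artifact of demanding validity in finite samples. We now drop Assumptions 2–3 and let $n\to\infty$. The weights and the rule may vary arbitrarily with $n$, subject to the following condition.

**Assumption 4.** *$K$ is fixed, and $\max_{j,i}|w_{ji}|/\|w_j\|\to0$.*

Fix a Borel set $\mathcal Y\subseteq\mathbb R$ of outcome values, such as $\mathbb R$ or $\{0,1\}$. For a product law $F$ on $\mathcal Y^n$, let
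$$p_{ji}\equiv w_{ji}^2\mathbf{Var}_F[Y_i]/se_j^2$$
be the share of unit $i$ in the variance of $\hat\beta_j$. For $\eta>0$, let $\mathcal P_n(\eta)$ collect the product laws such that, for all $i$, $j$, and $l\ne j$,
$$\mathbf E_F|U_i|^3\le1/\eta,\qquad se_j^2\ge\eta\|w_j\|^2,\qquad\sum_i|p_{ji}-p_{li}|\ge\eta. \tag{4}$$

The first two conditions give a central limit theorem for each candidate. The third separates the candidates. For example, it holds if the variances are bounded above and away from zero and, of any two candidates, one puts a nonvanishing share of its squared weights on units that the other discards. As in Proposition 3 of Choi (2025), $f$ need not be smooth and individual variances may be zero.

Define the *influence of the retained outcomes* on the selection of $j$ by
$$I_j(F)\equiv\frac1{se_j}\sum_{i\in\mathcal S_j}|w_{ji}|\,\bigl|\mathbf{Cov}_F[\mathbf 1\{J=j\},Y_i]\bigr| .$$
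This is zero whenever $\pi_j$ uses only discarded outcomes. The absolute values rule out cancellation across units.

**Proposition 3.** *Suppose that Assumption 4 holds, and fix any $z\ge0$. With suprema taken over $F\in\mathcal P_n(\eta)$, the following are equivalent.*

*(i) For every $\eta>0$ and both signs, $\limsup_n\sup_F\mathbf{Pr}_F[\pm T>z]\le\bar\Phi(z)$.*

*(ii) For every $\eta>0$ and $j$, $\ \sup_FI_j(F)\to0$.*

*(iii) For every $\eta>0$, $j$, and $x\in\mathbb R$,*
$$\sup_F\bigl|\mathbf{Pr}_F[J=j,\,T\le x]-\mathbf{Pr}_F[J=j]\,\Phi(x)\bigr|\to0 .$$

For instance, take $\mathcal Y=\mathbb R$, and let the researcher keep the full sample, candidate 1, when a diagnostic $a'Y$ with $\|a\|=1$ is positive. Otherwise she takes a matched subsample. Under $\mathcal N(0,I)$,
$$I_1=\phi(0)\sum_i|w_{1i}a_i|/\|w_1\|.$$
If the two candidates are separated and this sum does not vanish, her estimate is not uniformly median-unbiased, even asymptotically. Choosing $a$ orthogonal to both weight vectors does not help.

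The uniformity over $f$ matters here. If smoothness of $f$ allows the covariance of the estimates to be estimated, the appropriate limit model is one with known covariance, to which we turn next.

## 5 Improving on blindness

Let $\mathcal V=\{\Sigma\}$. Every blind rule attains (1) with equality. We ask whether an outcome-dependent rule can do strictly better at every mean.

Take any three candidates. Let $t_j\equiv\hat\beta_j/se_j$, and let $G$ be the covariance matrix of $(t_1-t_3,t_2-t_3)'$. We show in the appendix that $G$ is nonsingular. Define linear functions of the outcomes by
$$(x_1,x_2)'\equiv G^{-1}(t_1-t_3,\;t_2-t_3)',\qquad x_3\equiv-x_1-x_2 .$$
Independently of $Y$, draw two independent centered logistic variables $\zeta_1,\zeta_2$ of scale $\kappa>0$, and set $\zeta_3\equiv-\zeta_1-\zeta_2$. The three numbers $x_j-\zeta_j$ sum to zero, so almost surely exactly two of them share a sign. The *two-of-three rule* selects one of those two candidates by a fair coin.

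Let $b\equiv\max_{j\le3}(|x_1(v_j)|+|x_2(v_j)|)$, where $x_l(v_j)$ is the value of $x_l$ at the outcome vector $v_j$.

**Proposition 4.** *Suppose that Assumption 2 holds with $\mathcal V=\{\Sigma\}$.*

*(i) If $K=2$ and a rule is valid at $z\geq 0$, then both inequalities in (1) are equalities at every $\mu$.*

*(ii) If $K\ge3$, the two-of-three rule satisfies, at every $\mu$, $\mathbf E[T]=0$, $\mathbf E[T^2]<1$, and*
$$\mathbf{Pr}[T>z]<\bar\Phi(z),\qquad\mathbf{Pr}[T<-z]<\bar\Phi(z)\qquad\text{for all }z>b/\kappa .$$

The cutoff $b/\kappa$ can be made as small as desired. If the candidates have equal standard errors, all rules produce intervals of the same length. Every blind rule is then strictly dominated in coverage, on both sides and for every regression function. The gain fades as the standardized estimands move apart, so it does not justify a uniformly shorter interval.

The selection probabilities are continuous in $(t_1,t_2,t_3,G)$. The tail inequalities therefore carry over to large samples by continuous mapping, provided that the $\beta_j/se_j$ converge, the $T_j$ have a nonsingular joint normal limit, and the standard errors and $G$ are estimated consistently.

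**Example 1 (Cont').** Let $\Sigma=\sigma^2I$, and use pairs 1–3, with common standard error $se$. Then $x_j=t_j-\bar t$, where the bar denotes the average of the three, and $b=1$. Any $\kappa>1/1.96$ improves both tails of the 95% interval.

As $\kappa\downarrow0$, the rule discards the outlying estimate and reports one of the two closest at random. Equation (9) in the appendix gives, for this limiting rule,
$$\mathbf E[\hat\beta_J-\tau_J]=0,\qquad\frac{\mathbf E[(\hat\beta_J-\tau_J)^2]}{se^2}=1-\frac{\sqrt3}{2\pi}\exp\Bigl(-\sum_{j\le3}\frac{(\tau_j-\bar\tau)^2}{2\,se^2}\Bigr).$$
Whatever the three effects are, the reported estimate is unbiased for the selected effect and more precise than under any blind rule. When the effects agree, mean squared error falls by about 28%. ∎

## 6 Application

Choi (2025) measures imbalance along the index $s(X_i)'\hat\gamma$, where $\hat\theta=(\hat\alpha,\hat\beta,\hat\gamma')'$ is the full-sample least squares estimate. A researcher who chooses her subsample by these measurements uses an outcome-dependent rule. So does one who matches on a prognostic score (Hansen, 2008) fitted in the same sample. The next result covers rules based on the full-sample regression.

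**Corollary 3.** *Suppose that Assumption 2 holds.*

*(a) If $\mathcal V=\{\sigma^2I:\sigma>0\}$, every rule based on the coefficients from the full-sample regression of $Y_i$ on $(1,s(X_i)')'$ is exact.*

*(b) For the same $\mathcal V$, all rules based on $\hat\theta$ are exact if and only if the candidates have equal standard errors. If the full-sample means of $s(X_i)$ differ between the treatment groups, the same holds for rules based on $\hat\gamma$.*

*(c) If $\mathcal V$ consists of all positive definite diagonal matrices, a rule based on $\hat\theta$ is valid at some $z\ge0$ only if it is blind.*

Part (a) is an instance of the argument of Milliken and Graybill (1970). Part (b) uses the covariance identity behind Hausman (1978). It allows a researcher choosing among equally precise subsamples to consult even the full-sample treatment effect estimate. Neither part restricts the number of covariates beyond the rank condition. By part (c), both finite-sample permissions are lost under unrestricted heteroskedasticity.

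## 7 Conclusion

How much a design phase may learn from the outcomes depends on what is known about the errors. With Gaussian errors, the exact rules are the sums of neutral transfers. Unrestricted heteroskedasticity confines them to discarded outcomes, and unrestricted dependence leaves only blind rules. A known covariance instead permits rules with strictly better coverage than blindness, starting at three candidates.

Two questions remain open. We have not classified the rules whose two-sided intervals are merely conservative, and our characterization without normality requires a fixed number of separated candidates.

## A Proofs

### A.1 Proof of Proposition 1

We use two lemmas.

**Lemma 1.** *Under Assumption 2, for every real $t$,*
$$\mathbf E[e^{tT}]=e^{t^2/2}\,\mathbf E\Bigl[\sum_j\pi_j(Y+tv_j)\Bigr].$$

*Proof.* The left side is $\sum_j\mathbf E[\pi_j(Y)e^{tT_j}]$. The density of $\mathcal N(\mu+tv_j,\Sigma)$ relative to $\mathcal N(\mu,\Sigma)$ is $e^{tT_j-t^2/2}$. ∎

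Write $\Delta_uh\equiv h(\cdot+u)-h$. For a subspace $L$, call $h\in L^\infty(\mathbb R^n)$ *$L$-invariant* if $\Delta_uh=0$ almost everywhere for each $u\in L$. By Fubini's theorem, such a function has a version depending only on the statistics $a'y$ with $a\perp L$.

**Lemma 2.** *Let $L_1,\dots,L_r$ be subspaces, and let $h\in L^\infty(\mathbb R^n)$. Suppose that $\Delta_{u_1}\cdots\Delta_{u_r}h=0$ whenever $u_l\in L_l$ for all $l$. Then $h=g_1+\dots+g_r$, where $g_l\in L^\infty(\mathbb R^n)$ is $L_l$-invariant.*

*Proof.* We use induction on $r$. For $r=0$ the hypothesis reads $h=0$.

Otherwise, let $h_R$ be the average of $h(\cdot+u)$ over the ball of radius $R$ in $L_r$. These averages are uniformly bounded, so they have a weak-* limit $g_r$ along some sequence $R\to\infty$. Since $\|\Delta_uh_R\|_\infty\to0$ for $u\in L_r$, the limit is $L_r$-invariant.

Let $A=\Delta_{u_1}\cdots\Delta_{u_{r-1}}$, with $u_l\in L_l$. By hypothesis $Ah$ is $L_r$-invariant, so $Ah_R=(Ah)_R=Ah$. As $A$ is weak-* continuous, $A(h-g_r)=0$. The induction hypothesis now applies to $h-g_r$. ∎

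Let $L_{jl}$ be the span of the vectors $v_j-v_l$ as $\Sigma$ ranges over $\mathcal V$. Then $a'Y$ is neutral for $\{j,l\}$ exactly when $a\perp L_{jl}$. The condition on $g_{jl}$ in (iii) is therefore $L_{jl}$-invariance.

**(iii) ⇒ (i).** Invariance gives $g_{jl}(y+tv_j)+g_{lj}(y+tv_l)=0$. Summing over pairs yields (3). By Lemma 1, $\mathbf E[e^{tT}]=e^{t^2/2}$.

**(i) ⇒ (ii).** This is immediate.

**(ii) ⇒ (iii).** Fix $t$ and $\Sigma$. By Lemma 1, the bounded statistic $\sum_j\pi_j(Y+tv_j)-1$ has mean zero on an open set of $\mu$. Completeness of the Gaussian location family gives (3).

We prove the following claim by induction on $k$. Suppose that $h_1,\dots,h_k\in L^\infty(\mathbb R^n)$ satisfy
$$\sum_{j\le k}h_j(\cdot+tv_j)=0\qquad\text{for all }t\in\mathbb R,\ \Sigma\in\mathcal V. \tag{5}$$
Then $h_j=\sum_{l\le k,\,l\ne j}g_{jl}$ for some bounded, antisymmetric, $L_{jl}$-invariant $g_{jl}$. Taking $k=K$ and $h_j=\pi_j-1/K$ will give (2). For $k=1$, equation (5) says that $h_1=0$. Let $k\ge2$.

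*Step 1: eliminating all but $h_k$.* Fix $\Sigma$, and let $\partial_v$ denote the distributional derivative in direction $v$. Differentiating (5) at $t=0$ gives
$$\sum_{j\le k}\partial_{v_j}^rh_j=0,\qquad r=0,1,2,\dots$$
Expand $\prod_{l<k}(x-\partial_{v_l})=\sum_rC_rx^r$, where the $C_r$ are differential operators with constant coefficients. Apply $C_r$ to the $r$th identity and sum over $r$. The terms with $j<k$ vanish, leaving
$$\Bigl(\prod_{l<k}\partial_{v_k-v_l}\Bigr)h_k=0. \tag{6}$$

*Step 2: varying $\Sigma$.* Let $\xi$ lie in the support of the Fourier transform $\hat h_k$. By (6), $\prod_{l<k}\xi'(v_k-v_l)=0$ for every $\Sigma\in\mathcal V$.

Each factor is continuous on $\mathcal V$ and real analytic on its relative interior, which is connected and dense in $\mathcal V$. Hence one factor vanishes identically. Thus $\hat h_k$ is supported in $\bigcup_{l<k}L_{kl}^\perp$.

*Step 3: passing to differences.* Choose any $u_l\in L_{kl}$ for $l<k$. The smooth function $Q(\xi)\equiv\prod_{l<k}(e^{\mathrm i\xi'u_l}-1)$ vanishes on the support of $\hat h_k$.

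A distribution of order at most $N$ annihilates every test function whose derivatives through order $N$ vanish on its support (Hörmander, 1990, Theorem 2.3.3, applied after a cutoff). Since $h_k$ is bounded, $\hat h_k$ has order at most $n+1$. Consequently $Q^{n+2}\hat h_k=0$, that is,
$$\prod_{l<k}\Delta_{u_l}^{n+2}h_k=0.$$

If $g$ is bounded and $\Delta_u^2g=0$, then $g(\cdot+Nu)-g=N\Delta_ug$ for every positive integer $N$, which forces $\Delta_ug=0$. Repeated use of this fact lowers each exponent to one. Lemma 2 then gives $h_k=\sum_{l<k}g_{kl}$, with $g_{kl}$ bounded and $L_{kl}$-invariant.

*Step 4: induction.* Put $g_{lk}\equiv-g_{kl}$ and $\tilde h_l\equiv h_l-g_{lk}$ for $l<k$. Because $g_{kl}(\cdot+tv_l)=g_{kl}(\cdot+tv_k)$,
$$\sum_{l<k}\tilde h_l(\cdot+tv_l)=\sum_{l<k}h_l(\cdot+tv_l)+h_k(\cdot+tv_k)=0 .$$
The induction hypothesis applies to $\tilde h_1,\dots,\tilde h_{k-1}$ and proves the claim. ∎

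### A.2 Proof of Corollary 1

Let $\epsilon$ be an independent fair sign. Then $T^2\sim\chi_1^2$ if and only if $\epsilon T\sim\mathcal N(0,1)$. The latter says that a certain rule on the $2K$ vectors $\pm w_j$ is exact, namely the rule giving probability $\pi_j/2$ to each of $(j,+)$ and $(j,-)$.

Apply Proposition 1 to this rule, and add the equations for $(j,+)$ and $(j,-)$. The transfer between these two cancels. The stated representation follows with
$$g_{jl}=g_{(j,+)(l,+)}+g_{(j,-)(l,-)},\qquad\tilde g_{jl}=g_{(j,+)(l,-)}+g_{(j,-)(l,+)} .$$
Conversely, given the stated representation, split each $g_{jl}$ and $\tilde g_{jl}$ into equal halves. This gives (2) for the enlarged menu. ∎

### A.3 Proof of Proposition 2

The next lemma is also used for Proposition 3.

**Lemma 3.** *Let $\mathcal K$ be a convex cone in a finite-dimensional space, and let $A_j,B_j$ be finitely many linear forms. Suppose that the $B_j$ are positive on $\mathcal K$ and no two are proportional there. If $\sum_jA_j/\sqrt{B_j}=0$ on $\mathcal K$, then every $A_j$ vanishes on $\mathcal K$.*

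*Proof.* For $j\neq l$, the polynomial $B_j(a)B_l(a')-B_l(a)B_j(a')$ does not vanish identically on $\mathcal K\times\mathcal K$. Hence the ratios $r_j\equiv B_j(a)/B_j(a')$ are distinct for a dense set of pairs $(a,a')$. For such a pair, evaluating the hypothesis at $a+ta'$ gives
$$\sum_j\frac{A_j(a)+tA_j(a')}{\sqrt{B_j(a')}\,\sqrt{t+r_j}}=0,\qquad t>0 .$$

Delete the terms whose numerators vanish identically. If any remain, take the one with the smallest $r_j$. The identity extends analytically to $t>-r_j$. As $t\downarrow-r_j$, the derivative of that term is unbounded, while the other derivatives are bounded. This is a contradiction.

So $A_j(a)=0$ for all $j$, and density completes the proof. ∎

**(iv) implies the other statements.** By joint normality, $\pi_j(Y)$ is independent of $T_j$. Thus $\mathbf{Pr}[J=j,\,T\le x]=\mathbf E[\pi_j(Y)]\Phi(x)$. This gives (i)–(iii) and the independence of $T$ and $J$.

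**(ii) ⇒ (iii) ⇒ (iv).** The first implication is immediate. For the second, Corollary 1 expresses $\pi_j$ through statistics $a'Y$ for which, for some $l\ne j$ and one choice of sign,
$$\frac{a'\Sigma w_j}{\sqrt{w_j'\Sigma w_j}}\pm\frac{a'\Sigma w_l}{\sqrt{w_l'\Sigma w_l}}=0\qquad\text{on }\mathcal V .$$
Lemma 3 gives $a'\Sigma w_j=0$ on $\mathcal V$.

**(i) ⇒ (iv).** Define
$$k_\pm(x)\equiv\mathbf 1\{\pm x>z\}-\bar\Phi(z).$$
Fix $\Sigma\in\mathcal V$ and let $U\sim\mathcal N(0,\Sigma)$. Then $\mathbf E[k_\pm(T_j)]=0$ and $\mathbf E[Uk_\pm(T_j)]=\pm\phi(z)v_j$.

Validity at the covariance $\varepsilon^2\Sigma$ says that $\sum_j\mathbf E[\pi_j(\mu+\varepsilon U)k_\pm(T_j)]\le0$ for every $\mu$. Integrate in $\mu$ against a smooth, compactly supported $\psi\ge0$. A change of variables gives
$$0\ge\sum_j\int\pi_j(y)\,\mathbf E[\psi(y-\varepsilon U)k_\pm(T_j)]\,dy=\mp\varepsilon\phi(z)\sum_j\int\pi_j\,v_j'\nabla\psi+O(\varepsilon^2).$$
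The expansion uses $\|\psi(\cdot-u)-\psi+u'\nabla\psi\|_{L^1}\le C_\psi\|u\|^2$.

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since both signs occur,
$$\sum_j\frac{\int\pi_j\,(\Sigma w_j)'\nabla\psi}{\sqrt{w_j'\Sigma w_j}}=0\qquad\text{for all }\Sigma\in\mathcal V .$$
The numerators are linear in $\Sigma$, so each vanishes by Lemma 3. Every test function is a difference of nonnegative ones. Hence $\partial_{\Sigma w_j}\pi_j=0$ for all $\Sigma\in\mathcal V$, and $\pi_j$ is invariant under the span of these directions. This is (iv). ∎

### A.4 Proof of Corollary 2

On diagonal matrices, $se_j^2$ is a linear form whose coefficients have support $\mathcal S_j$. These supports are distinct, so Assumption 3 holds.

The set $\mathcal V$ spans all symmetric matrices that are block diagonal with respect to the clusters. Hence $a'\Sigma w_j=0$ on $\mathcal V$ if and only if, in each cluster, either $a$ or $w_j$ is the zero vector. The result follows from Proposition 2. ∎

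### A.5 Proof of Proposition 3

Write $\xi_{ji}\equiv w_{ji}U_i/se_j$, so that $T_j=\sum_i\xi_{ji}$. For a set $R$ of units, write $p_j(R)\equiv\sum_{i\in R}p_{ji}$. By Assumption 4 and (4), uniformly on $\mathcal P_n(\eta)$,
$$\sum_i\mathbf E|\xi_{ji}|^3\to0,\qquad\max_ip_{ji}\to0. \tag{7}$$
We repeatedly use the following fact. Conditioning on some outcomes produces another product law on $\mathcal Y^n$, with point masses at those units.

**(i) ⇒ (ii).** Take any $F_n\in\mathcal P_n(\eta)$ along any subsequence. It suffices to find a further subsequence on which every $I_j(F_n)\to0$.

*Step 1: reduction to finitely many cells.* Let $a_{ji}\equiv\mathbf E[\pi_j(Y)\xi_{ji}]$, so that $I_j=\sum_i|a_{ji}|$. Partition the units according to the signs of all the $a_{ji}$ and all the $p_{ji}-p_{li}$. The cells $C$, some possibly empty, are indexed by a fixed finite set.

By the Cauchy–Schwarz inequality, $|\sum_{i\in C}a_{ji}|\le1$. We may therefore assume that
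$$\sum_{i\in C}a_{ji}\to A_{jC},\qquad p_j(C)\to B_{jC}.$$
By the choice of cells,
$$I_j\to\sum_C|A_{jC}|,\qquad \sum_CB_{jC}=1,\qquad \sum_C|B_{jC}-B_{lC}|\ge\eta\quad(j\ne l).$$
Define $A_j(\theta)\equiv\sum_C\theta_CA_{jC}$ and $B_j(\theta)\equiv\sum_C\theta_CB_{jC}$. On the open positive orthant, the $B_j$ are positive and no two are proportional.

*Step 2: a random restriction.* Fix $\theta$ with entries in $(0,1]$, and $\delta\in(0,1)$. Form a random set $R$, independent of $Y$, by including each unit of cell $C$ independently with probability $\delta\theta_C$. By (7) and Chebyshev's inequality, $p_j(R\cap C)\to\delta\theta_CB_{jC}$ in probability.

Condition on $R$ and on the outcomes outside $R$. The variance of $\hat\beta_j$ becomes $se_j^2\,p_j(R)$, where $p_j(R)\to\delta B_j(\theta)>0$. The variance shares of the cells converge to $\theta_CB_{jC}/B_j(\theta)$, and these vectors are distinct across $j$. Hence, for some fixed $\eta'>0$, the conditional law lies in $\mathcal P_n(\eta')$ with probability tending to one.

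Under the conditional law, the standardized error of candidate $j$ is
$$T_j^R\equiv p_j(R)^{-1/2}\sum_{i\in R}\xi_{ji},$$
which we set to zero if $p_j(R)=0$. Apply (i) conditionally and average. With $k_\pm$ as in Section A.3,
$$\limsup_n\sum_j\mathbf E[\pi_j(Y)\,k_\pm(T_j^R)]\le0. \tag{8}$$

*Step 3: isolating the linear term.* Write $k_\pm(x)=\pm\phi(z)x+r_\pm(x)$. In $L^2(\phi)$, the remainder $r_\pm$ has norm at most one and is orthogonal to $1$ and $x$.

The difference between $T_j^R$ and $(\delta B_j(\theta))^{-1/2}\sum_{i\in R}\xi_{ji}$ tends to zero in mean square. Therefore
$$\mathbf E[\pi_j(Y)T_j^R]\to\sqrt\delta\,A_j(\theta)/\sqrt{B_j(\theta)} .$$

For the remainder, let $R'$ be an independent copy of $R$. Since $0\le\pi_j\le1$,
$$\bigl(\mathbf E[\pi_j(Y)r_\pm(T_j^R)]\bigr)^2\le\mathbf E\bigl[\mathbf E[r_\pm(T_j^R)\mid Y]^2\bigr]=\mathbf E\bigl[r_\pm(T_j^R)\,r_\pm(T_j^{R'})\bigr].$$
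Apply Lyapunov's theorem given $(R,R')$. The pair $(T_j^R,T_j^{R'})$ converges in law to a bivariate normal pair $(N,N')$ with standard marginals and correlation
$$\varrho=\delta\sum_C\theta_C^2B_{jC}/B_j(\theta)\in[0,\delta].$$
The second moments also converge, so the squares are uniformly integrable. The function $r_\pm$ grows at most linearly and has one discontinuity. Hence the last expectation converges to $\mathbf E[r_\pm(N)r_\pm(N')]$. This is at most $\varrho^2\le\delta^2$, because the Hermite expansion of $r_\pm$ begins at degree two or higher.

*Step 4: conclusion.* Inserting these limits in (8), for both signs, gives
$$\phi(z)\sqrt\delta\,\Bigl|\sum_jA_j(\theta)/\sqrt{B_j(\theta)}\Bigr|\le K\delta .$$
Letting $\delta\downarrow0$ shows that the sum is zero. By homogeneity, it is zero on the whole open positive orthant. Lemma 3 gives $A_{jC}=0$ for all $j$ and $C$, so $I_j\to0$.

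**(ii) ⇒ (iii).** Take any $F_n\in\mathcal P_n(\eta)$. Fix $j$, a real $t$, and a positive integer $L$, and form the cells as above.

Split the units into $L$ blocks so that, for every cell $C$ and candidate $l$, each block receives $p_l(C)/L+o(1)$ of the mass $p_l(C)$. Such splits exist, because by (7) a uniformly random split has errors tending to zero in probability.

Let $\mathcal G_q$ be generated by the outcomes in the first $q$ blocks. For $q<L$ and large $n$, the conditional law given $\mathcal G_q$ belongs to $\mathcal P_n(\eta/(2L))$. Indeed, at least a fraction $1/L-o(1)$ of each variance remains, and the shares of the cells change by $o(1)$.

Let $V_q$ be the sum of $\xi_{ji}$ over block $q$. Conditioning does not increase $se_j$. Hence (ii) implies that $\mathbf E[\pi_j(Y)V_q\mid\mathcal G_{q-1}]\to0$, uniformly in the conditioning values.

Define
$$M_q\equiv\prod_{q'\le q}\frac{e^{\mathrm itV_{q'}}}{\mathbf E[e^{\mathrm itV_{q'}}]},\qquad H_q\equiv\frac{e^{\mathrm itV_q}}{\mathbf E[e^{\mathrm itV_q}]}-1-\mathrm itV_q ,$$
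with $M_0=1$. Each $V_q$ converges in law to $\mathcal N(0,1/L)$, together with its second moment. It follows that $|M_q|\le2e^{t^2/2}$ for large $n$, and that
$$\mathbf E|H_q|^2\to e^{t^2/L}-1-t^2/L.$$

Now telescope:
$$M_L-1=\mathrm it\sum_qM_{q-1}V_q+\sum_qM_{q-1}H_q .$$
The expectation of $\pi_j(Y)$ times the first sum tends to zero, by conditioning each term on $\mathcal G_{q-1}$. The terms of the second sum are martingale differences. The Cauchy–Schwarz inequality therefore gives
$$\limsup_n\bigl|\mathbf E[\pi_j(Y)(M_L-1)]\bigr|\le2e^{t^2/2}\sqrt{L\,(e^{t^2/L}-1-t^2/L)} .$$

The variable $M_L=e^{\mathrm itT_j}/\mathbf E[e^{\mathrm itT_j}]$ does not depend on $L$, while the right side tends to zero as $L\to\infty$. Thus
$$\mathbf E[\mathbf 1\{J=j\}e^{\mathrm itT}]-\mathbf{Pr}[J=j]\,e^{-t^2/2}\to0 .$$
Lévy's continuity theorem, applied along subsequences on which $\mathbf{Pr}[J=j]$ converges, gives (iii).

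**(iii) ⇒ (i).** Sum over $j$, at $x=z$ and $x=-z$. ∎

### A.6 Proof of Proposition 4

The vectors $v_j$ are distinct by Assumption 1, and they lie on the ellipsoid $v'\Sigma^{-1}v=1$. No three are therefore collinear. The matrix $G$ is the Gram matrix of $v_1-v_3$ and $v_2-v_3$ in the inner product given by $\Sigma^{-1}$, so it is nonsingular.

**Part (i).** View $T_1$ and $T_2$ as functions of the error vector $u$, and let $\phi_\Sigma$ be its density. Define
$$\nu(u)\equiv\phi_\Sigma(u)\bigl(\mathbf 1\{T_1(u)>z\}-\mathbf 1\{T_2(u)>z\}\bigr),$$
and write $\check\nu(u)\equiv\nu(-u)$. The excess tail probabilities $E_\pm(\mu)\equiv\mathbf{Pr}[\pm T>z]-\bar\Phi(z)$ are
$$E_+(\mu)=\int\pi_1(\mu+u)\nu(u)\,du,\qquad E_-(\mu)=\int\pi_1(\mu+u)\check\nu(u)\,du .$$
Both are continuous, and both are nonpositive by validity.

Let $d\equiv v_1-v_2$, and write $u=u_0+sd$ with $T_1(u_0)=T_2(u_0)$. The map $s\mapsto-s$ preserves $\phi_\Sigma$ and exchanges $T_1$ and $T_2$. Hence $\nu$ is odd in $s$ and nonnegative for $s>0$. The function
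$$\rho(u)\equiv\int_0^\infty\nu(u+rd)\,dr=\int_{|s|}^\infty\nu(u_0+rd)\,dr$$
is thus nonnegative. It is integrable by Gaussian decay, and its integral is positive because $\mathbf{Pr}[T_1>z\ge T_2]>0$.

We have $\nu=-\partial_d\rho$ and $\check\nu=\partial_d\check\rho$, so $\nu*\check\rho+\check\nu*\rho=0$. It follows that
$$\int E_+(\mu+u)\check\rho(u)\,du+\int E_-(\mu+u)\rho(u)\,du=0\qquad\text{for every }\mu .$$
Integrating over $\mu$ with Tonelli's theorem gives $\int(E_++E_-)=0$. Hence $E_+=E_-=0$ everywhere.

**Part (ii).** Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and write $x=(x_1,x_2,x_3)'$. The definition of $G$ gives $x(v_j)-x(v_3)=e_j-e_3$. Therefore $x(v_j)=e_j-a$ for a single vector $a$, whose entries sum to one.

*Step 1: the defect in (3).* Candidate $j$ is one of the two eligible candidates exactly when the other two coordinates of $x-\zeta$ have opposite signs. At the outcome vector $y+tv_j$, those two coordinates agree with the corresponding coordinates of
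$$r\equiv x(y)-\zeta-ta,$$
and this vector does not depend on $j$.

If $r$ has mixed signs, exactly two of its three pairs of coordinates have opposite signs. Otherwise none does. Hence
$$\sum_j\pi_j(y+tv_j)=1-\mathbf{Pr}[r_1,r_2,r_3\text{ have the same sign}].$$

The coordinates of $r$ sum to $-t$. For $t\ne0$, they have the same sign exactly when $r=-t\lambda$ for some $\lambda$ in the open probability simplex $\Lambda$. This is equivalent to $\zeta=x(y+tv_\lambda)$, where $v_\lambda\equiv\sum_j\lambda_jv_j$.

Let $Q(y)$ be the density of $(\zeta_1,\zeta_2)$ evaluated at $(x_1(y),x_2(y))$. A change of variables gives, for every $t$,
$$\sum_j\pi_j(y+tv_j)=1-t^2\int_\Lambda Q(y+tv_\lambda)\,d\lambda_1d\lambda_2 .$$

*Step 2: the density of $T$.* By convexity, $v_\lambda'\Sigma^{-1}v_\lambda\le1$, so $\Sigma-v_\lambda v_\lambda'$ is positive semidefinite. Thus $Y$ has the law of $Y_\lambda+Nv_\lambda$, where $Y_\lambda\sim\mathcal N(\mu,\Sigma-v_\lambda v_\lambda')$ and $N\sim\mathcal N(0,1)$ are independent. Define
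$$h(s)\equiv\int_\Lambda\mathbf E[Q(Y_\lambda+sv_\lambda)]\,d\lambda_1d\lambda_2 .$$
This function is positive, bounded, and smooth, with bounded derivatives. The logarithmic derivative of a logistic density of scale $\kappa$ is at most $1/\kappa$ in absolute value. Since $|x_1(v_\lambda)|+|x_2(v_\lambda)|\le b$, we obtain $|h'|\le(b/\kappa)h$.

Combine Lemma 1 with Step 1, and use $e^{t^2/2}\phi(s-t)=e^{ts}\phi(s)$. Integrating by parts twice,
$$\mathbf E[e^{tT}]=e^{t^2/2}-t^2\int e^{ts}\phi(s)h(s)\,ds=\int e^{ts}\bigl(\phi-(\phi h)''\bigr)(s)\,ds .$$
By uniqueness of the two-sided Laplace transform, $T$ has density $\phi-(\phi h)''$.

*Step 3: tails and moments.* Integrating this density gives
$$\mathbf{Pr}[T>z]=\bar\Phi(z)-\phi(z)\bigl(zh(z)-h'(z)\bigr),$$
$$\mathbf{Pr}[T<-z]=\bar\Phi(z)-\phi(z)\bigl(zh(-z)+h'(-z)\bigr).$$
Both subtracted terms are positive when $z>b/\kappa$. Since $\Lambda$ has area $1/2$, integration by parts also gives
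$$\mathbf E[T]=0,\qquad\mathbf E[T^2]=1-2\int\phi h=1-\mathbf E[Q(Y)]<1. \tag{9}$$
This proves (ii).

Finally, let $\kappa\downarrow0$. The selection probabilities converge almost everywhere, and $\mathbf E[Q(Y)]$ converges to the density of $(x_1(Y),x_2(Y))$ at the origin. In Example 1, this pair is normal with covariance $G^{-1}$, where $G$ has diagonal entries 2 and off-diagonal entries 1. Its means are $(\tau_j-\bar\tau)/se$ for $j=1,2$. Evaluating the density gives the formula stated there. ∎

### A.7 Proof of Corollary 3

Let $Z$ be the full-sample regressor matrix, and let $e$ be the coordinate vector of the treatment coefficient. The normal equations give $Z'w_j=e$ for every $j$. Under $\Sigma=\sigma^2I$,
$$\mathbf{Cov}[Z'Y,T_j]=\frac{\sigma e}{\|w_j\|},\qquad\mathbf{Cov}[\hat\theta,T_j]=\frac{\sigma(Z'Z)^{-1}e}{\|w_j\|}.$$

All rules based on a given collection of linear statistics are exact if and only if those statistics are neutral for every pair. For sufficiency, take $g_{jl}=(\pi_j-\pi_l)/K$ in (2). For necessity, suppose that $a'Y$ is not neutral for $\{j,l\}$. The rule choosing $j$ when $a'Y>0$, and $l$ otherwise, then violates (3).

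In (a), the coefficients are functions of the entries of $Z'Y$ other than the treatment entry. These are uncorrelated with every $T_j$, and hence neutral.

In (b), the second covariance shows that $\hat\theta$ is neutral for all pairs exactly when the $\|w_j\|$ are equal. The $\gamma$-block of $(Z'Z)^{-1}e$ is a nonzero multiple of the slope in the regression of $D_i$ on $(1,s(X_i)')'$. That slope is nonzero when the covariate means differ, which gives the statement for $\hat\gamma$.

In (c), a rule based on $\hat\theta$ is invariant under $\ker Z'$. If it is valid, Corollary 2 makes $\pi_j$ invariant also under all vectors supported on $\mathcal S_j$. The regressors have full rank within $\mathcal S_j$, so these two subspaces together span $\mathbb R^n$. Hence each $\pi_j$ is constant almost everywhere. ∎
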